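# An Elementary Convergence Proof for Penalized Alternating Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalized alternating factorization (PAF) algorithm of Liu, Wang and Liu detects communities in a multi-layer attributed network by minimizing a regularized polynomial objective one matrix at a time. Its authors used the Kurdyka–Łojasiewicz inequality to show that the iterates converge to a critical point. We give a self-contained proof of this theorem, including the finite length of the sequence of iterates, for exact block updates, arbitrary data and starting point, a positive ridge parameter, and non-negative remaining parameters. Each iterate is replaced by a point with the same objective value and no larger gradient norm. A dimension count places these points on an algebraic curve, so they form finitely many coordinatewise monotone sequences, whose increments bound the steps of the algorithm. No Łojasiewicz-type inequality or semialgebraic geometry is needed.

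**Keywords:** community detection; penalized alternating factorization; block coordinate descent; convergence of iterates; talweg

## 1. Introduction

When several networks and a table of attributes describe the same nodes, their common communities can be sought by factorizing all the data matrices with a shared label matrix. Liu, Wang and Liu [1] designed the penalized alternating factorization (PAF) algorithm for this task. Their main theorem states that the whole sequence of iterates converges to a critical point. The decrease of the objective shows easily that the squared step lengths are summable. The difficulty is to remove the square.

The existing proofs known to us do this with the gradient inequality of Łojasiewicz [2] or its extension, the Kurdyka–Łojasiewicz (KL) inequality [3]. The proof in [1] follows the scheme of [4,5], and Xu and Yin [6] treat general block multiconvex problems in a similar way. The simplest version we know is that of Uschmajew [7], written for alternating least squares and easily adapted to PAF. It verifies two descent estimates and applies a theorem of Absil, Mahony and Andrews [8]. In all these works the gradient inequality is quoted. Its standard proofs rest on the structure theory of semianalytic or definable sets [2,3], or on resolution of singularities [9].

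A second line of work compares a trajectory with the *talweg*, a curve of points that minimize the gradient norm on the level sets. This idea comes from Kurdyka [3] and D'Acunto and Kurdyka [10,11]. Bolte, Daniilidis, Ley and Mazet [12] used it to characterize the KL inequality, and it was recently applied to gradient flows in [13, Lemma 7.2]. The program of Kurdyka's lectures on the talweg [14] also includes length estimates for discrete trajectories of polynomials. We borrow this comparison and claim no novelty for it.

Our contribution is to carry out the comparison by elementary means. Instead of constructing a talweg, we find one companion point for each iterate and one polynomial equation for each coordinate of the companions. The equations come from the high-power perturbation of Hanzon and Jibetean [15], a quadratic penalty, and the classical proof of algebraic dependence by counting monomials. The mean value theorem then bounds each step by a distance between companions.

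The simplification is that the gradient inequality, and the theory needed to prove it, are replaced by two short propositions proved here in full. The desingularizing function, the analysis of the set of limit points and the explicit matrix gradient estimates of [1] are also no longer needed. The most advanced tools that remain are the implicit function theorem in the plane and Gauss's lemma for polynomials.

Sections 2 and 3 recall the objective and the algorithm. Section 4 states three propositions and the theorem, Section 5 concludes, and Appendix A contains all the proofs.

## 2. Problem Formulation

A multi-layer attributed network on $n$ nodes is given by matrices $A^{(1)},\dots,A^{(m^*)}\in\mathbb R^{n\times n}$ and $X\in\mathbb R^{n\times p}$, on which we make no assumption. For $k^*$ communities, the unknown is

$$
\Theta=\big(C^{(1)},C^{(2)},S^{(1)},\dots,S^{(m^*)},V\big),
$$

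with $C^{(l)}\in\mathbb R^{n\times k^*}$, $S^{(m)}\in\mathbb R^{k^*\times k^*}$ and $V\in\mathbb R^{p\times k^*}$. We regard $\Theta$ as a vector in $\mathbb R^d$ divided into $B=m^*+3$ blocks, and write $\|\cdot\|$ for the Euclidean (Frobenius) norm. The objective of [1] is

$$
\begin{aligned}
\mathcal H(\Theta)={}&\sum_{m=1}^{m^*}\omega_m\big\|A^{(m)}-C^{(1)}S^{(m)}C^{(2)T}\big\|^2+\frac{\omega_0}{2}\sum_{l=1}^{2}\big\|X-C^{(l)}V^T\big\|^2\\
&+\lambda\big\|C^{(1)}-C^{(2)}\big\|^2+\nu\|\Theta\|^2 .
\end{aligned}\tag{1}
$$

Throughout, $\nu>0$ and $\lambda,\omega_0,\dots,\omega_{m^*}\ge0$. We use three properties of (1):

- $\mathcal H$ is a polynomial of degree at most $6$.
- $\mathcal H(\Theta)\ge\nu\|\Theta\|^2$.
- As a function of any one block, $\mathcal H$ is quadratic with Hessian at least $2\nu I$, because every residual in (1) is affine in that block.

## 3. Learning Algorithm

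Fix $\alpha,\beta\ge0$ and put $(\gamma_1,\dots,\gamma_B)=(0,0,\alpha,\dots,\alpha,\beta)$. Write $\Theta_j$ for the $j$th block of $\Theta$. Starting from any $\Theta^{(0)}$, PAF computes, for $t=0,1,\dots$ and then for $j=1,\dots,B$ in order,

$$
\Theta_j^{(t+1)}=\arg\min_Z\Big\{\mathcal H\big(\Theta_1^{(t+1)},\dots,\Theta_{j-1}^{(t+1)},Z,\Theta_{j+1}^{(t)},\dots,\Theta_B^{(t)}\big)+\gamma_j\big\|Z-\Theta_j^{(t)}\big\|^2\Big\}.\tag{2}
$$

Each minimizer exists and is unique by strong convexity. The subproblems for the matrices $S^{(m)}$ do not interact, so they may also be solved simultaneously.

These are the minimization problems that define the updates in [1, Section 3] and that are used in its convergence proof. The printed formulas there contain a few misprints. The transpose on $C^{(2)}$ is missing from the objective, the lone term $\lambda$ in its Equations (6) and (7) should multiply the other label matrix, and $\alpha S^{(m,t)}$ should enter its Equation (8) with a plus sign. As in [1], the convergence statement concerns the infinite sequence, without a stopping rule.

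## 4. Theoretical Analysis

Write

$$
r_t=\mathcal H(\Theta^{(t)}),\qquad s_t=\|\Theta^{(t+1)}-\Theta^{(t)}\|,\qquad \delta=\sqrt{r_0/\nu}.
$$

The ball $K=\{x\in\mathbb R^d:\|x\|\le\delta\}$ contains every point at which $\mathcal H\le r_0$. Let $L$ be a Lipschitz constant of $\nabla\mathcal H$ on $K$.

The first proposition gives the usual descent estimates. Its proof, in Appendix A.1, follows [6] and [7, Propositions 8–10].

**Proposition 1.** *With $b=\sum_{j=1}^B(L+2\gamma_j)$, we have for all $t\ge0$*

$$
\nu s_t^2\le r_t-r_{t+1},\qquad \|\nabla\mathcal H(\Theta^{(t)})\|\le b\,s_t .\tag{3}
$$

The second proposition supplies the companion points. It is the main step and is proved in Appendix A.2.

**Proposition 2.** *There are nonzero real polynomials $P_1,\dots,P_d$ in two variables such that every $x\in\mathbb R^d$ has a companion $y\in\mathbb R^d$ satisfying*

$$
\mathcal H(y)=\mathcal H(x),\qquad \|\nabla\mathcal H(y)\|\le\|\nabla\mathcal H(x)\|,\qquad P_i\big(y_i,\mathcal H(x)\big)=0\quad(1\le i\le d).\tag{4}
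$$

The third is a form of the classical fact that a plane algebraic curve consists of finitely many monotone arcs and points. We prove it in Appendix A.3. Here "monotone" means non-increasing or non-decreasing.

**Proposition 3.** *Let $P$ be a nonzero real polynomial in two variables, and let $T\subseteq\{0,1,\dots\}$. Suppose that $(z_t,\rho_t)_{t\in T}$ are real zeros of $P$, with $(\rho_t)_{t\in T}$ bounded and strictly decreasing. Then $T$ can be partitioned into finitely many classes, on each of which $z_t$ is monotone.*

Appendix A.4 combines the three propositions to give Theorem 1 of [1], together with the finite length obtained in its proof.

**Theorem 1.** *Let $\nu>0$ and $\lambda,\alpha,\beta,\omega_0,\dots,\omega_{m^*}\ge0$. For all data and every starting point, the sequence defined by (2) satisfies $\sum_t\|\Theta^{(t+1)}-\Theta^{(t)}\|<\infty$ and converges to a critical point of $\mathcal H$.*

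**Remark 1.** A reader who prefers to quote semialgebraic geometry can omit Propositions 2 and 3. For $r\ge\min\mathcal H$, let $y(r)$ be the lexicographically least minimizer of $\|\nabla\mathcal H\|$ on the compact set $\{\mathcal H=r\}$. Sets defined by first-order formulas in polynomial inequalities are semialgebraic (Tarski–Seidenberg), so $y$ is semialgebraic. A real semialgebraic function on $(a,\infty)$ is monotone on some interval $(a,a+\varepsilon)$; see [16] for both facts. Hence the companions $y(r_t)$ have eventually monotone coordinates, which suffices for Appendix A.4. These two facts are already prerequisites for obtaining the KL inequality for polynomials from [3]. Our proof uses neither.

## 5. Conclusions

For a positive ridge parameter and non-negative remaining parameters, the convergence of PAF follows from two descent estimates, a count of monomials and a telescoping sum. The algorithm enters only through (3), so the proof also covers any other update rule for $\mathcal H$ that satisfies these two estimates with some positive constants. Like the theorem of [1], the result asserts neither a rate of convergence nor global optimality of the limit.

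## Appendix A. Proofs of the Theoretical Results

### Appendix A.1. Proof of Proposition 1

Fix $t$. Let $W_j$ be the point reached after the first $j$ block updates, so that $W_0=\Theta^{(t)}$ and $W_B=\Theta^{(t+1)}$. Put $\Delta_j=\Theta_j^{(t+1)}-\Theta_j^{(t)}$.

The quadratic minimized in (2) has Hessian at least $2\nu I$. Its value at the old block is $\mathcal H(W_{j-1})$, and its minimum is at least $\mathcal H(W_j)$. Hence

$$
\mathcal H(W_{j-1})-\mathcal H(W_j)\ge\nu\|\Delta_j\|^2 .
$$

Summing over $j$ gives the first inequality in (3). Since no block update increases $\mathcal H$, all the points $W_j$ lie in $K$.

The optimality condition for (2) is $\nabla_j\mathcal H(W_j)=-2\gamma_j\Delta_j$, where $\nabla_j$ denotes the gradient in block $j$. Therefore

$$
\|\nabla_j\mathcal H(W_0)\|\le L\|W_j-W_0\|+2\gamma_j\|\Delta_j\|\le(L+2\gamma_j)s_t .
$$

Summing over $j$ gives the second inequality. □

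### Appendix A.2. Proof of Proposition 2

For $q=1,2,\dots$ and $(y,r)\in\mathbb R^d\times\mathbb R$, define

$$
F_q(y,r)=q\big(\mathcal H(y)-r\big)^2+\|\nabla\mathcal H(y)\|^2+\frac1q\sum_{i=1}^d y_i^{14},
\qquad
\Gamma_q=\{(y,r):\nabla_yF_q(y,r)=0\}.
$$

*The polynomials.* The first two terms of $F_q$ have total degree at most $12$. Thus, on $\Gamma_q$, each $y_i^{13}$ equals a polynomial in $(y,r)$ of total degree at most $11$. Making this substitution in a monomial lowers its degree. By induction on the degree, every polynomial of degree at most $N$ agrees on $\Gamma_q$ with a linear combination of the $(N+1)13^d$ monomials

$$
r^jy_1^{e_1}\cdots y_d^{e_d},\qquad 0\le j\le N,\quad 0\le e_1,\dots,e_d\le12 .
$$

Take $N=2\cdot13^d$. For fixed $i$, the number of monomials $y_i^er^j$ with $e+j\le N$ is

$$
\frac{(N+1)(N+2)}2>(N+1)13^d ,
$$

so they are linearly dependent as functions on $\Gamma_q$. This gives a nonzero polynomial $P_{i,q}$ of degree at most $N$ with $P_{i,q}(y_i,r)=0$ on $\Gamma_q$. Scale its coefficient vector to have norm one. Since $N$ does not depend on $q$, there is a subsequence of the integers $q$ along which, for every $i$, the coefficients of $P_{i,q}$ converge to those of a nonzero polynomial $P_i$. From now on $q$ runs through this subsequence.

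*The companion.* Given $x$, put $r=\mathcal H(x)$. The function $F_q(\cdot,r)$ tends to infinity at infinity, so it has a global minimizer $y^{[q]}$. Then $(y^{[q]},r)\in\Gamma_q$, and hence

$$
P_{i,q}\big(y_i^{[q]},r\big)=0\qquad(1\le i\le d).\tag{A1}
$$

The inequality $F_q(y^{[q]},r)\le F_q(x,r)$ gives

$$
q\big(\mathcal H(y^{[q]})-r\big)^2+\|\nabla\mathcal H(y^{[q]})\|^2\le\|\nabla\mathcal H(x)\|^2+\frac1q\sum_{i=1}^dx_i^{14}.\tag{A2}
$$

It follows that $\mathcal H(y^{[q]})\to r$. Since $\mathcal H\ge\nu\|\cdot\|^2$, the points $y^{[q]}$ are bounded. Let $y$ be a limit point. Then $\mathcal H(y)=r$, and passing to the limit in (A2) and (A1) gives the other two assertions of (4). □

### Appendix A.3. Proof of Proposition 3

By assigning each index to an irreducible factor of $P$ that vanishes at $(z_t,\rho_t)$, we may assume that $P$ is irreducible in $\mathbb R[z,\rho]$. We may also assume that $T$ is infinite, since a finite set splits into singletons. Then the partial derivative $P_z$ is not the zero polynomial, because the $\rho_t$ are distinct. If $P_\rho$ is the zero polynomial, then $z_t$ takes finitely many values, and we group the indices by value.

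Otherwise $P_z$ and $P_\rho$ are nonzero and of lower degree than $P$, so $P$ does not divide $P_zP_\rho$. By Gauss's lemma, $P$ and $P_zP_\rho$ are coprime in $\mathbb R(\rho)[z]$. Applying the Euclidean algorithm and clearing denominators, we obtain

$$
U_1P+U_2P_zP_\rho=h(\rho),
$$

where $U_1,U_2\in\mathbb R[z,\rho]$ and $h$ is a nonzero polynomial.

Let $a=\inf_t\rho_t$. Choose an interval $J=(a,a+\varepsilon)$ that contains no zero of $h$ or of the leading coefficient of $P$ as a polynomial in $z$. For $\rho\in J$, the real roots of $P(\cdot,\rho)$ are locally bounded in $\rho$, and $P_zP_\rho\ne0$ at each of them. By the implicit function theorem, each root continues locally as a unique $C^1$ branch. By local boundedness, there are no other real roots for nearby $\rho$.

The number of real roots is therefore constant on $J$, and the roots in increasing order are $C^1$ functions $\zeta_1<\dots<\zeta_\ell$. Each is monotone, since $\zeta_j'=-P_\rho/P_z$ never vanishes. Put an index $t$ with $\rho_t\in J$ in class $j$ if $z_t=\zeta_j(\rho_t)$. The finitely many remaining indices form singletons. □

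### Appendix A.4. Proof of Theorem 1

Let $T=\{t:s_t>0\}$. By (3), the values $r_t\in[0,r_0]$ are strictly decreasing on $T$. Let $y^{(t)}$ be a companion of $\Theta^{(t)}$ given by Proposition 2. Then

$$
\mathcal H(y^{(t)})=r_t,\qquad y^{(t)}\in K,\qquad \|\nabla\mathcal H(y^{(t)})\|\le b\,s_t .
$$

Take $t\in T$ and any $u>t$, and put $\sigma=\|y^{(t)}-y^{(u)}\|$. By (3) and the mean value theorem on the convex set $K$,

$$
\nu s_t^2\le r_t-r_u=\mathcal H(y^{(t)})-\mathcal H(y^{(u)})\le(b\,s_t+L\sigma)\,\sigma .
$$

If $\sigma\le s_t$, this yields $\nu s_t\le(b+L)\sigma$. So in every case, with $M=\max\{1,(b+L)/\nu\}$,

$$
s_t\le M\,\|y^{(t)}-y^{(u)}\|\qquad(t\in T,\ u>t).\tag{A3}
$$

Apply Proposition 3 to the zeros $(y_i^{(t)},r_t)_{t\in T}$ of $P_i$ for each $i$, and take the common refinement of the $d$ partitions. This splits $T$ into finitely many classes, on each of which every coordinate of $y^{(t)}$ is monotone and lies in $[-\delta,\delta]$. For an infinite class $t_1<t_2<\cdots$, inequality (A3) and telescoping give

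$$
\sum_{j\ge1}s_{t_j}\le M\sum_{i=1}^d\sum_{j\ge1}\big|y_i^{(t_j)}-y_i^{(t_{j+1})}\big|\le2Md\delta .
$$

The finite classes contribute finitely many terms. Hence $\sum_ts_t<\infty$, and $\Theta^{(t)}$ converges to some $\bar\Theta$. Finally, $\|\nabla\mathcal H(\Theta^{(t)})\|\le b\,s_t\to0$, so $\nabla\mathcal H(\bar\Theta)=0$. □
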